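\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\U}{\mathcal U}
\newcommand{\K}{\mathcal K}
\newcommand{\Items}{\mathcal I}

\title{Online mixed packing and covering semidefinite programs\\ under every unitarily invariant norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study mixed packing and covering semidefinite programs whose covering constraints arrive online, each involving at most $d$ variables. The objective is an arbitrary unitarily invariant norm of the $n\times n$ packing matrix. To the norm we attach an integer $q\le\log n$. We give a deterministic algorithm with competitive ratio $O(\log n\cdot\min\{q,\sqrt{\log d}\}\cdot\log d)$, and show that every algorithm has ratio $\Omega(q\cdot\min\{q,\sqrt{\log d}\}\cdot\log d)$. For every Orlicz norm our algorithm attains the lower bound. This determines the optimal ratio, up to absolute constants and for all $n$ and $d$, for each Schatten norm, each Ky Fan norm and the operator norm. Analogous bounds hold for online scheduling of matrix-valued jobs.
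\end{abstract}

\section{Introduction}

Young's algorithm for mixed packing and covering linear programs~\cite{You01} charges each packing constraint a price that is exponential in its load. These prices never fall as the load grows. Jain and Yao~\cite{JY12} carried the algorithm over to semidefinite programs and relied on the same property. It fails there, because the matrix exponential is not operator monotone (see~\cite{ALO16,JLLPT20}). Monotone prices also underlie the standard \emph{online} algorithms for packing and covering. We ask how much an online algorithm must lose without them. We make no claim about parallel running time.

Fix a unitarily invariant norm $\norm{\cdot}$ on $n\times n$ matrices. We write $\preceq$ for the L\"owner order and $\log$ for $\log_2$, and we assume $n,d,k\ge2$. We consider two tasks.

\medskip
\noindent{\bf Q1:} Nonzero positive semidefinite matrices $P_1,\dots,P_m$ are given, and initially $x=0$. Satisfiable requests $\sum_i x_iC_i\succeq C$ arrive one at a time. In each request all the matrices are positive semidefinite and at most $d$ of the $C_i$ are nonzero. Satisfy each request on arrival by increasing coordinates of $x$, so as to minimize $\norm{\sum_i x_iP_i}$.

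\medskip
\noindent{\bf Q2:} Jobs arrive one at a time. A job is a list of at most $k$ positive semidefinite matrices, its \emph{options}. On arrival, add a convex combination of the options to the load matrix, so as to minimize the norm of the final load.

\medskip
For the operator norm, {\bf Q1} asks for the least $\lambda$ with $\sum_ix_iP_i\preceq\lambda I$. It is then the online form of the problem of~\cite{JY12}, without the restriction to diagonal $C_i$. The competitive ratio is the worst-case ratio of the algorithm's expected cost to the offline optimum.

Let $\varphi(i)$ be the norm of a projection of rank $i$, and scale the norm so that $\varphi(1)=1$. The \emph{index} $q$ of the norm is the largest integer such that
\[
\varphi(2^qi)\le2\varphi(i)\quad\text{for some }i\ge1\text{ with }2^qi\le n .
\]
Thus $1\le q\le\log n$. An \emph{Orlicz norm} has the form $\norm A=\inf\{\lambda>0:\tr M(|A|/\lambda)\le1\}$, where $M:[0,\infty)\to[0,\infty)$ is convex, $M(0)=0$ and $M(1)=1$. Put $q^*=q$ for Orlicz norms and $q^*=\log n$ for all other norms.

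\begin{theorem}\label{main}
The following hold for every unitarily invariant norm, with absolute constants.
\begin{enumerate}
\item There are deterministic algorithms with competitive ratio
\[
O\big(q^*\min\{q,\sqrt{\log d}\}\log d\big)\ \text{ for {\bf Q1}},\qquad O\big(q^*\min\{q,\sqrt{\log k}\}\big)\ \text{ for {\bf Q2}}.
\]
\item Every algorithm, even a randomized one, has competitive ratio
\[
\Omega\big(q\min\{q,\sqrt{\log d}\}\log d\big)\ \text{ for {\bf Q1}},\qquad \Omega\big(q\min\{q,\sqrt{\log k}\}\big)\ \text{ for {\bf Q2}}.
\]
For {\bf Q1} this holds for a suitable $m$, with linear requests having coefficients in $\{0,1\}$.
\end{enumerate}
\end{theorem}

The two parts match for every Orlicz norm, and for every norm with $q=\Omega(\log n)$. For the remaining norms a factor $(\log n)/q$ separates them. Here are three examples in which they match.
\begin{itemize}
\item The Schatten $p$-norm is an Orlicz norm with $q=\Theta(\min\{p,\log n\})$.
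\item The sum of the $r$ largest singular values is within a factor $2$ of $\inf\{\lambda:\tr(|A|/\lambda-1/r)_+\le1\}$. This is a multiple of an Orlicz norm with $\varphi(i)\propto ri/(r+i)$, so $q=\Theta(\log(2n/r))$.
\item The operator norm is the case $r=1$. For $d=n^{\Theta(1)}$ the optimal ratio for {\bf Q1} is therefore $\Theta(\log^{5/2}n)$, against $\Theta(\log^2n)$ for linear programs.
\end{itemize}

The closest earlier results concern diagonal matrices. Online scheduling goes back to~\cite{AAFPW97}. Azar, Bhaskar, Fleischer and Panigrahi~\cite{ABFP13} introduced online mixed packing and covering, and Azar et al.~\cite{ABC16} obtained the ratio $O(p\log d)$ for $\ell_p$ norms. Kesselheim, Molinaro and Singla~\cite{KMS24} obtained $O(\log n\log d)$ for Orlicz norms and $O(\log^2n\log d)$ for symmetric norms; see also the recent~\cite{Sym26} on scheduling. The approach of~\cite{ABC16,KMS24} needs a potential with a monotone gradient. Online problems over the semidefinite cone appear in~\cite{EKN16} (linear objectives), \cite{ESF18} (maximizing concave objectives) and~\cite{NTU26} (matrix factorization). None of these yields Theorem~\ref{main}.

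Our proofs are self-contained, but several ideas come from elsewhere. Imitating an estimate of the offline optimum is the principle behind posterior matching~\cite{KMPS26}. Our potential is a Bellman function in the style of Burkholder, built from a convex relaxation of Cuculescu's projections~\cite{Cuc71}. The two terms in the minimum correspond to the noncommutative dual Doob inequality~\cite{Jun02,JX05} and the noncommutative John--Nirenberg inequality~\cite{JM07}. Reducing all norms to one inequality about spectra parallels~\cite{JSWZ23}. The lower bound combines the randomly signed Hilbert matrix of~\cite{NPTV02} with the halving argument of~\cite{ABFP13}, and adds a sampling step that limits the number of options.

\section{Algorithm and analysis}

We write $\ip AB=\tr AB$ and $J=\lceil\log n\rceil$. The eigenvalues of $A$ are $\mu_1(A)\ge\mu_2(A)\ge\cdots$, and $(A-t)_+$ is the positive part of $A-tI$. The norm is monotone on positive semidefinite matrices and dominates the operator norm.

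We divide time into \emph{epochs}, during which the least power of two $\Lambda$ that is at least the current offline optimum stays fixed. (While the optimum is zero, requests are served at no cost.) Each epoch is handled from scratch, and the solutions of the epochs are added. Cost $\alpha\Lambda$ in each epoch gives ratio $4\alpha$, so we consider a single epoch. For {\bf Q1} we first treat linear requests $a\cdot x\ge1$, and remove this restriction after Lemma~\ref{serve}.

The algorithm, shown in Figure~\ref{alg}, works with \emph{items} $e\in\Items$, each having a matrix $X_e\succeq0$. It keeps a compact convex set $\K$ of \emph{reference vectors}. These are the $w\in[0,1]^{\Items}$ that satisfy $\norm{\sum_ew_eX_e}\le1/12$ and meet every request so far, in the following sense.

\begin{itemize}
\item For {\bf Q2}, let $D=2k$ and divide all matrices by $12\Lambda$. The items are the options. A vector $w$ meets a job if its coordinates on that job sum to $1$.

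\item For {\bf Q1}, let $D=8d$ and divide all $P_i$ by $12(\log D+3)\Lambda$. The items of a request $a$ are the pairs $(i,b)$ with $b\in\mathbb Z$ and $1/D\le a_i2^b\le1$. Their matrices are $X_{ib}=D2^bP_i$, and different requests may share items. A vector $w$ meets $a$ if there is a vector $z\ge0$ with $a\cdot z\ge1$, with $a_iz_i\le1$ for all $i$, and with
\[
D2^bw_{ib}\ge z_i-2^b\quad\text{for every item $(i,b)$ of $a$.}
\]
\end{itemize}

The remaining parameters are
\[
\delta=\frac1{\log D},\qquad c=\frac{\sqrt\delta}{20},\qquad \gamma=2^{-1/(8q)},\qquad \kappa=\min\Big\{\frac2c,\frac8{1-\gamma}\Big\}=\Theta\big(\min\{\sqrt{\log D},q\}\big).
\]

\begin{figure}[!ht]
\noindent\hrulefill

{\small
\noindent{\bf State:} items numbered $e=1,2,\dots$ in order of creation, weights $\theta_e\in[0,1]$, and a matrix $A$. Initially there are no items and $A=0$. With $\U$ from Lemma~\ref{norms}, put
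\[
Y(w)=\sum_e\theta_ew_e^{1+\delta}X_e,\qquad \Psi(w)=\U(A,Y(w))-\sum_e\frac{w_e^2}{2e^2}.
\]
\noindent{\bf On each request:}
\begin{enumerate}
\item Create its new items with $\theta_e=0$, and update $\K$. Let $\varepsilon$ be the largest power of two not exceeding $1/(D^2|\Items|^2nJ)$.
\item For {\bf Q2}, repeat the following $1/\varepsilon$ times. For {\bf Q1}, repeat it while $a\cdot x<1$, where $x_i=8\sum_b\theta_{ib}2^b$.
\begin{enumerate}
\item Let $\bar w$ maximize $\Psi$ over $\K$.
\item For {\bf Q2}, let $S$ consist of the options $e$ of this job with $\bar w_e\ge1/D$. For {\bf Q1}, let $S$ consist of one item $e$ with $\bar w_e\ge1/D$ and $\theta_e<1$.
\item For each $e\in S$, add $\varepsilon$ to $\theta_e$ and add $\frac\varepsilon8\bar w_eX_e$ to $A$.
\end{enumerate}
\item For {\bf Q2}, split the job in proportion to the total coefficients that its options received in $A$. For {\bf Q1}, output $x$.
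\end{enumerate}
}
\noindent\hrulefill
\caption{One epoch of the algorithm}\label{alg}
\end{figure}

\subsection*{Idea of the algorithm}

The potential $\U(A,Y)$ compares the algorithm's load $A$ with the load $Y$ of a reference solution. It does not increase when the same matrix is added to both. The algorithm finds the reference solution against which it is doing worst, and imitates it for a short time. This is safe provided the potential is concave in $w$.

To build the potential, we test $A$ against a matrix $0\preceq\rho\preceq I$ and charge the reference solution a price matrix $W\succeq\rho/\kappa$. A price could be formed by cutting $\rho$ into layers, which costs a factor $q$. It could also be formed from $\rho$ itself, which spoils concavity. The exponent $1+\delta$ restores concavity if $\rho$ enters with a coefficient of order $\sqrt\delta$. On coordinates $w_e\ge1/D$, this exponent changes the load by only a constant factor. Our price matrix contains both terms.

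\subsection*{Correctness analysis}

\begin{definition}
A \emph{ladder} $t$ is a sequence $t_0\ge\dots\ge t_{L-1}>t_L=0$, where $L\ge0$. Put $s_\ell=(\gamma/2)^\ell$ and $u(t)=\sum_\ell t_\ell\gamma^{-\ell}$. A \emph{chain} $R$ is a sequence of matrices $I\succeq R_0\succeq\dots\succeq R_L=0$. For $0\preceq\rho\preceq I$ and $A,Y\succeq0$, define
\begin{align*}
W(R,\rho)&=\sum_{\ell=0}^L2^{-\ell}(I-R_\ell)+I-R_0(I-c\rho)R_0,\\
G(R,\rho,Y)&=\sum_{\ell<L}2^{-\ell}t_\ell\Big[\ln\det\Big(I+\frac\rho{s_\ell}\Big)+\Big\langle I-R_\ell,\,I-\frac\rho{s_\ell}\Big\rangle\Big]-\ip{W(R,\rho)}Y-u(t)\tr\rho,\\
U_t(A,Y)&=\max_\rho\min_R\big[\ip\rho A/\kappa+G(R,\rho,Y)\big].
\end{align*}
\end{definition}

The next two lemmas are proved in the appendix. The first controls the part of the spectrum of $A$ above one threshold. The second combines thresholds to control the norm.

\begin{lemma}\label{pot}
Let $t$ be a ladder and let $A,Y,\Delta\succeq0$.
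\begin{enumerate}
\item[(a)] $U_t(0,0)\le0$, and
\[
U_t(A,Y)\ge\tr\big(A/\kappa-3u(t)\big)_+-\sum_{\ell=0}^L2^{-\ell}\tr(3Y-t_\ell)_+ .
\]
\item[(b)] $U_t$ is nondecreasing in $A$ and nonincreasing in $Y$. Moreover,
\[
U_t(A+\Delta,Y+\Delta)\le U_t(A,Y)\quad\text{and}\quad U_t(A+\Delta,Y)\le U_t(A,Y)+\tr\Delta .
\]
\item[(c)] For any matrices $X_e\succeq0$, the function $w\mapsto U_t(A,\sum_ew_e^{1+\delta}X_e)$ is continuous and concave on $w\ge0$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{norms}
There is a nonnegative combination $\U$ of at most $J+1$ functions $U_t$, with coefficients summing to at most $2J$, that has the following property. If $A,Y\succeq0$, $\norm Y\le1/12$ and $\U(A,Y)\le1$, then $\norm A=O(q^*\kappa)$.
\end{lemma}

\begin{lemma}\label{serve}
The set $\K$ is never empty, and the algorithm serves every request. Its load is at most $16A$ for {\bf Q2} and at most $64A$ for {\bf Q1}, in the L\"owner order.
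\end{lemma}

\begin{proof}
For {\bf Q2}, the offline optimum lies in $\K$. In each repetition $\sum_{e\in S}\bar w_e\ge1-k/D=1/2$. So the options of a job receive total coefficient at least $1/16$, and no $\theta_e$ exceeds $1$.

For {\bf Q1}, let $x^*$ be the offline optimum and put
\[
w_{ib}=\min\{1,\ (x_i^*-2^b)_+/(D2^b)\}.
\]
This vector meets each request $a$, with $z_i=\min\{x_i^*,1/a_i\}$, because $1/a_i\le D2^b$ for the items of $a$. In $\sum_bD2^bw_{ib}$, the terms with $D2^b\le x_i^*$ total at most $2x_i^*$. At most $\log D+1$ other terms are nonzero, and each is at most $x_i^*$. Hence $\sum_ew_eX_e\preceq(\log D+3)\sum_ix_i^*P_i$, and $w\in\K$.

Now let $z$ witness that $\bar w$ meets the current request. The indices with $a_iz_i\ge1/(2d)$ contribute at least $1/2$ to $a\cdot z$. For each of them choose $b$ with $z_i/4<2^b\le z_i/2$. Then $(i,b)$ is an item of $a$, and $\bar w_{ib}\ge1/D$. If all these items have $\theta_{ib}=1$, then $x_i\ge2z_i$ for these indices, so $a\cdot x\ge1$. Thus step 2(b) is always possible.

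Each $\theta_e$ is a multiple of the current $\varepsilon$, so it never exceeds $1$, and the loop ends. Finally, $A\succeq\frac1{8D}\sum_e\theta_eX_e=\frac1{64}\sum_ix_iP_i$.
\end{proof}

A general request $\sum_ix_iC_i\succeq C$ is handled by cuts. While some vector $v$ has $\sum_ix_i\,v^*C_iv<\frac12v^*Cv$, submit the linear request $a_i=v^*C_iv/v^*Cv$. It has at most $d$ nonzero entries and is satisfied by the offline optimum. The solution reported is $2x$. Each cut takes some $x_i$ above $3/2$ times its previous value. The next lemma bounds $x$, since every $P_i$ is nonzero, so only finitely many cuts occur.

\begin{lemma}\label{inv}
Throughout the epoch $\max_{\K}\Psi\le0$. Consequently $\norm A=O(q^*\kappa)$.
\end{lemma}

\begin{proof}
Initially the maximum is $\U(0,0)\le0$. Step 1 cannot increase it, since new items have $\theta_e=0$ and every new reference vector restricts to an old one.

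Consider step 2(c), and fix $w\in\K$. Suppose first that $w_e\ge\bar w_e/2$ for all $e\in S$. Then
\[
w_e^{1+\delta}\ge\tfrac12\bar w_e(2D)^{-\delta}\ge\bar w_e/8\qquad(e\in S).
\]
So the increment of $Y(w)$ dominates that of $A$, and $\Psi(w)$ does not increase, by Lemma~\ref{pot}(b).

Otherwise $|w_e-\bar w_e|\ge1/(2D)$ for some $e$. By Lemma~\ref{pot}(c), $\Psi$ is a concave function minus $\sum_ew_e^2/(2e^2)$. Since $\bar w$ maximizes it, before the step we have
\[
\Psi(w)\le\Psi(\bar w)-\sum_e\frac{(w_e-\bar w_e)^2}{2e^2}\le-\frac1{8D^2|\Items|^2}.
\]
The increment of $A$ has trace at most $\varepsilon n/96$. By Lemma~\ref{pot}(b), the step raises $\Psi(w)$ by at most $2J\varepsilon n/96\le1/(48D^2|\Items|^2)$. So $\Psi(w)$ stays negative.

Finally, any $w\in\K$ has $\norm{Y(w)}\le1/12$ and $\U(A,Y(w))\le\sum_e1/(2e^2)\le1$. Now apply Lemma~\ref{norms}.
\end{proof}

Undoing the scaling, an epoch costs $O(q^*\kappa\Lambda)$ for {\bf Q2} and $O(q^*\kappa\Lambda\log d)$ for {\bf Q1}. This proves part 1 of Theorem~\ref{main}.

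\subsection*{Running time analysis}

After $T$ jobs or linear requests there are at most $Tk$ or $Td(\log D+1)$ items, respectively. Each repetition of step 2 raises some $\theta_e$ by $\varepsilon$. So the number of repetitions is polynomial in $n$, $T$ and $D$, whatever the size of the entries.

The function $G$ is convex in $R$, since its only nonlinear term is $\norm{(I-c\rho)^{1/2}R_0Y^{1/2}}_F^2$. The appendix shows that $\min_RG$ is jointly concave in $(\rho,w)$. Thus step 2(a) is a concave maximization of polynomial size, whose objective is evaluated by convex minimization. We do not analyze the bit complexity of these programs.

\section{Lower bound}

We first construct a hard sequence for the operator norm.

\begin{lemma}\label{hard}
Let $b,g\ge1$ be integers. There are a random sequence of jobs in dimension $2^{bg}$, a random unit vector $z$, and fixed numbers $\nu_1,\nu_2,\dots$, one per job, with the following properties.
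\begin{enumerate}
\item[(a)] Each job has at most $2$ options if $b=1$, and at most $2^{5b^2}$ otherwise.
\item[(b)] For every outcome, one can pick an option from each job so that the sum is at most $11I$.
\item[(c)] Condition on the random choices that determine the first $j$ jobs. Then every option $X$ of job $j$ has $\mathbb E[z^*Xz]\ge\nu_j$. Moreover $\sum_j\nu_j=\Omega(gb^2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
First let $g=1$. Put $N=2^{b-1}$ and work in $\mathbb R^N\otimes\mathbb R^2$, with standard bases $(e_l)$ and $(f_0,f_1)$. Choose $r\in\{\pm1\}^N$ and $\beta^*\in\{0,1\}$ uniformly, and let $z=N^{-1/2}r\otimes f_{\beta^*}$. Define
\[
h_t=\sum_{l=t+1}^N\frac1{l-t-\frac12},\qquad \pi_t(l)=\frac1{h_t(l-t-\frac12)}\quad(t<l\le N),\qquad s=\lceil h_1^2\rceil .
\]
If $b=1$ then $s=0$. Otherwise $h_1\le b+2$, so $s\le4b^2$.

The jobs come in rounds $t=1,\dots,N$. Round $t<N$ has one job for each tuple $(l_1,\dots,l_s)\in\{t+1,\dots,N\}^s$, with weight $\omega=\prod_a\pi_t(l_a)$. Its options are indexed by $\xi\in\{\pm1\}^s$ and $\beta\in\{0,1\}$, and they are
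\[
\omega\,\psi\psi^{T}\otimes f_\beta f_\beta^{T},\qquad\text{where}\quad \psi=\sum_{l\le t}\frac{r_le_l}{t-l+\frac12}-\frac{h_t}s\sum_{a=1}^s\xi_ae_{l_a}.
\]
Round $N$ has a single job, with $\omega=1$ and with the second sum omitted. The weights in each round sum to $1$, and round $t$ depends only on $r_1,\dots,r_t$. This gives (a).

For (b), pick $\xi_a=r_{l_a}$ and $\beta=1-\beta^*$. View the weights of round $t$ as a probability distribution. Then $\psi$ has mean $\sum_{l=1}^Nr_le_l/(t-l+\frac12)$. The matrix $(1/(t-l+\frac12))_{t,l}$ has operator norm at most $\pi$, because it is a section of a Toeplitz operator whose symbol has constant modulus $\pi$. So the outer products of the means sum to at most $\pi^2I$. The covariance in round $t<N$ is at most
\[
\frac{h_t}s\sum_{l>t}\frac{e_le_l^T}{l-t-\frac12},
\]
and these matrices sum to at most $(h_1^2/s)I\preceq I$. The chosen options therefore sum to at most $11\,I\otimes f_{1-\beta^*}f_{1-\beta^*}^T$.

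For (c), fix any option in round $t$ and condition on $r_1,\dots,r_t$. The later signs have mean zero, so
\[
\mathbb E[r\cdot\psi]=\sum_{l\le t}\frac1{t-l+\frac12}\ge\ln(2t+1).
\]
Also $\beta=\beta^*$ with probability $1/2$, independently of $r$. By Jensen's inequality we may take $\nu=\omega\ln^2(2t+1)/(2N)$. These numbers sum to at least $\frac14\ln^2(N+1)=\Omega(b^2)$.

For general $g$, run $g$ independent copies in succession, with vectors $z_1,\dots,z_g$, and let $z=z_1\otimes\dots\otimes z_g$. Replace each option $X$ of copy $j$ by
\[
z_1z_1^T\otimes\dots\otimes z_{j-1}z_{j-1}^T\otimes X\otimes I\otimes\dots\otimes I .
\]
Properties (a) and (c) carry over. The options chosen in copy $j$ sum to at most $11$ times a projection. In the $j$th factor this projection annihilates $z_j$, so the projections of different copies are orthogonal. This gives (b).
\end{proof}

\begin{proof}[Proof of part 2 of Theorem~\ref{main}]
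Given $k$, take
\[
b=\max\big\{1,\ \min\{q,\lfloor\sqrt{(\log k)/5}\rfloor\}\big\},\qquad g=\lfloor q/b\rfloor .
\]
The jobs of Lemma~\ref{hard} then have at most $k$ options, and $\sum_j\nu_j=\Omega(q\min\{q,\sqrt{\log k}\})$.

Choose $i$ with $2^qi\le n$ and $\varphi(2^qi)\le2\varphi(i)$. Tensor each option with the $i\times i$ identity, and pad with zeros to dimension $n$. The offline optimum is at most $11\varphi(2^qi)\le22\varphi(i)$. A load $A\otimes I_i$ has norm at least $(z^*Az)\varphi(i)$. By (c), every algorithm for {\bf Q2} has $\mathbb E[z^*Az]\ge\sum_j\nu_j$. This proves the bound for {\bf Q2}.

For {\bf Q1}, let $k=\max\{2,\lfloor\sqrt d\rfloor\}$, and let $2^y$ be the largest power of two not exceeding $d/k$. For each position in the sequence, each job that can occur there and each of its options, create $2^y$ variables whose matrix is that option. Index them by $B_0=\{1,\dots,2^y\}$.

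When a job occurs, choose $B_0\supset B_1\supset\dots\supset B_y$ by repeatedly keeping one of two halves at random. For $a=0,\dots,y$ in turn, request that the variables of this job with index in $B_a$, over all its options, sum to at least $1$. Each request involves at most $d$ variables. The offline solution sets one variable per job to $1$, namely the one with index in $B_y$ belonging to the option chosen in (b). It costs at most $22\varphi(i)$.

Just after request $a<y$, the algorithm has expected mass at least $1/2$ on the indices in $B_a\setminus B_{a+1}$. After the last request it has mass at least $1$ on $B_y$. So by then it has placed expected mass at least $1+y/2=\Omega(\log d)$ on the job. These placements are independent of the random choices not yet revealed. Hence (c) gives $\mathbb E[z^*Az]\ge(1+y/2)\sum_j\nu_j$. Since $\log k=\Omega(\log d)$, the bound follows.
\end{proof}

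\appendix
\section{Deferred proofs}

For a chain $R$, put $E_0=I-R_0$ and $E_\ell=R_{\ell-1}-R_\ell$ for $1\le\ell\le L$. These \emph{layers} are positive semidefinite and sum to $I$. Since $E_\ell\preceq I-R_\ell$ and $0\preceq I-R_0^2\preceq2(I-R_0)$, we have
\begin{equation}\label{price}
\sum_{\ell=0}^L2^{-\ell}E_\ell+cR_0\rho R_0\ \preceq\ W(R,\rho)\ \preceq\ 3\sum_{\ell=0}^L2^{-\ell}(I-R_\ell)+cR_0\rho R_0 .
\end{equation}

\begin{lemma}\label{chain}
Let $R$ minimize $G(\cdot,\rho,Y)$. Then for all $\ell<L$,
\begin{equation}\label{comp}
R_\ell^{1/2}YR_\ell^{1/2}\preceq2t_\ell I\quad\text{and}\quad R_\ell^{1/2}\rho R_\ell^{1/2}\preceq2s_\ell I .
\end{equation}
Moreover $W(R,\rho)\succeq\rho/\kappa$.
\end{lemma}

\begin{proof}
Fix $\ell<L$ and a unit vector $v=R_\ell^{1/2}x$ in the range of $R_\ell$. For $j\ge\ell$ put
\[
B_j=\frac{R_jxx^*R_j}{x^*R_jx},
\]
with $B_j=0$ if the denominator vanishes. Then $B_j\succeq0$, $\tr B_j\le1$ and $B_\ell=R_\ell^{1/2}vv^*R_\ell^{1/2}$. For every vector $y$,
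\[
y^*(R_j-B_j)y=\min_{\alpha\in\mathbb C}\,(y+\alpha x)^*R_j(y+\alpha x).
\]
The right side is nonnegative and monotone in $R_j$. So replacing $R_j$ by $R_j-B_j$ for all $j\ge\ell$ gives a chain.

Chains form a convex set, so the derivative of $G$ in this direction is nonnegative. That is,
\[
\sum_{j=\ell}^{L-1}2^{-j}t_j\Big\langle B_j,\frac Y{t_j}+\frac\rho{s_j}\Big\rangle+\eta\ \le\ \sum_{j=\ell}^{L-1}2^{-j}t_j\tr B_j\ \le\ 2\cdot2^{-\ell}t_\ell ,
\]
where $\eta=0$ if $\ell\ge1$, and $\eta=2\operatorname{Re}\tr\big(B_0(I-c\rho)R_0Y\big)$ if $\ell=0$. For $\ell\ge1$, keeping only the term $j=\ell$ on the left gives~\eqref{comp}.

For $\ell=0$, the bound on $\rho$ is trivial. Suppose $R_0^{1/2}YR_0^{1/2}$ has largest eigenvalue $\lambda>0$, and take $v$ to be a corresponding eigenvector. Then $\eta=2\lambda\,v^*R_0^{1/2}(I-c\rho)R_0^{1/2}v\ge0$, and therefore $\lambda\le2t_0$.

We now bound $\rho$ in two ways. First, $I=R_0+E_0$ and~\eqref{price} give
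\[
\rho\preceq2R_0\rho R_0+2E_0\rho E_0\preceq2R_0\rho R_0+2E_0\preceq(2/c)W .
\]
Second, for $\ell\ge1$ we have $\rho^{1/2}E_\ell\rho^{1/2}\preceq\rho^{1/2}R_{\ell-1}\rho^{1/2}\preceq2s_{\ell-1}I\preceq8s_\ell I$, by~\eqref{comp}. Hence $E_\ell\rho E_\ell\preceq8s_\ell E_\ell$, and this also holds for $\ell=0$. The weights $(1-\gamma)\gamma^\ell$ sum to at most $1$, so Cauchy--Schwarz gives
\[
\rho\preceq\sum_{\ell=0}^L\frac{E_\ell\rho E_\ell}{(1-\gamma)\gamma^\ell}\preceq\frac8{1-\gamma}\sum_{\ell=0}^L2^{-\ell}E_\ell\preceq\frac8{1-\gamma}W .\qedhere
\]
\end{proof}

\begin{fact}\label{touch}
Let $f$ be continuous on an interval. Suppose that at each interior point $f$ is touched from above by a smooth function whose second derivative at that point is nonpositive. Then $f$ is concave.
\end{fact}

Indeed, otherwise subtracting a chord and adding a small strictly concave quadratic would produce an interior minimum. The touching function, modified in the same way, would have a local minimum with negative second derivative.

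\begin{proof}[Proof of Lemma~\ref{pot}]
Write $u=u(t)$, and note that $2^{-\ell}/s_\ell=\gamma^{-\ell}$.

(a) For $Y=0$, take $R_\ell=I$ for all $\ell<L$. Since $\ln\det(I+\rho/s)\le\tr\rho/s$, this gives $G\le0$. So $U_t(0,0)\le0$.

For the lower bound, let $R$ be a minimizing chain. By~\eqref{comp}, $c\ip{R_0\rho R_0}Y\le2ct_0\tr\rho\le u\tr\rho$. The logarithms are nonnegative, so~\eqref{price} gives
\[
G\ \ge\ \sum_{\ell=0}^L2^{-\ell}\ip{I-R_\ell}{t_\ell I-3Y}-3u\tr\rho\ \ge\ -\sum_{\ell=0}^L2^{-\ell}\tr(3Y-t_\ell)_+-3u\tr\rho .
\]
Now let $\rho$ be the projection onto the positive eigenspaces of $A/\kappa-3uI$.

(b) Monotonicity follows from $\rho,W\succeq0$. The last inequality follows from $\rho\preceq I$ and $\kappa\ge1$. For the remaining one, fix $\rho$ and keep the chain that minimizes $G(\cdot,\rho,Y)$. Adding $\Delta$ to both $A$ and $Y$ changes the objective by $\ip{\rho/\kappa-W}\Delta$, which is nonpositive by Lemma~\ref{chain}.

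(c) Let $Y(w)=\sum_ew_e^{1+\delta}X_e$. All optimizations are over compact sets, so the functions involved are continuous. We show that $\min_RG(R,\rho,Y(w))$ is jointly concave in $(\rho,w)$. Adding a linear term and maximizing over $\rho$ then preserves concavity in $w$.

By continuity it suffices to treat segments on which $w>0$. Take an interior point $(\rho,w)$ of such a segment, with direction $(\sigma,v)$, and fix a chain $R$ that is minimizing at this point. By Fact~\ref{touch}, it suffices to show that $G''\le0$ there, where primes denote derivatives along the segment with $R$ fixed. We have
\begin{equation}\label{second}
G''=-\sum_{\ell<L}2^{-\ell}t_\ell\tr\big[\big((\rho+s_\ell I)^{-1}\sigma\big)^2\big]-\ip W{Y''}-2c\tr(\sigma R_0Y'R_0),
\end{equation}
where
\[
Y'=(1+\delta)\sum_ew_e^\delta v_eX_e,\qquad Y''=\delta(1+\delta)\sum_ew_e^{\delta-1}v_e^2X_e\succeq0 .
\]
For $\ell<L$, define $p_\ell,r_\ell\ge0$ by $p_\ell^2=t_\ell\tr(R_\ell\sigma R_\ell\sigma)$ and $r_\ell^2=\ip{E_{\ell+1}}{Y''}$. We will use that $\tr(B\sigma C\sigma)$ is monotone in each of $B,C\succeq0$.

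By~\eqref{comp}, $R_\ell^{1/2}(\rho+s_\ell I)R_\ell^{1/2}\preceq3s_\ell I$. Equivalently, $(\rho+s_\ell I)^{-1}\succeq R_\ell/(3s_\ell)$. Together with $s_\ell\le2^{-\ell}$ and~\eqref{price}, this shows that the first two terms of~\eqref{second} total at most
\begin{equation}\label{gain}
-\sum_{\ell<L}\Big(\frac{2^\ell}9p_\ell^2+2^{-\ell-1}r_\ell^2\Big)\ \le\ -\frac2{\sqrt{18}}\sum_{\ell<L}p_\ell r_\ell .
\end{equation}

We turn to the third term. For all vectors $x,y$, Cauchy--Schwarz, applied to each $X_e$ and then to the sum over $e$, gives
\[
|y^*Y'x|^2\le\frac{1+\delta}\delta\,(y^*Yy)(x^*Y''x).
\]
Let $y$ range over the images of unit vectors under $R_\ell^{1/2}$. By~\eqref{comp} and $\delta\le1$, we get $Y'R_\ell Y'\preceq(4t_\ell/\delta)Y''$. Since $R_L=0$, we can telescope:
\[
R_0Y'R_0=\sum_{\ell<L}\big(R_\ell Y'E_{\ell+1}+E_{\ell+1}Y'R_{\ell+1}\big).
\]
Let $E=E_{\ell+1}$ and $B\in\{R_\ell,R_{\ell+1}\}$. Both $E$ and $B$ are at most $R_\ell$, so
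\[
|\tr(\sigma EY'B)|=|\tr(\sigma BY'E)|\le\tr(E\sigma B\sigma)^{1/2}\,\tr(EY'BY')^{1/2}\le\frac2{\sqrt\delta}\,p_\ell r_\ell .
\]
The third term of~\eqref{second} is therefore at most $(8c/\sqrt\delta)\sum_\ell p_\ell r_\ell=\frac25\sum_\ell p_\ell r_\ell$. Since $2/5<2/\sqrt{18}$, comparison with~\eqref{gain} gives $G''\le0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{norms} for general norms]
Put $\varphi_j=\varphi(\min\{2^j,n\})$ for $0\le j\le J$, so that $\varphi_j\le\varphi_{j+1}\le2\varphi_j$. For $j<J$, let $U_j$ and $u_j$ belong to the ladder $(1/\varphi_j,\dots,1/\varphi_{J-1},0)$. Let $b_0=\varphi_1$ and $b_j=\varphi_{j+1}-\varphi_j$ for $1\le j<J$, and define
\[
\U=\sum_{j<J}2^{-j}b_jU_j .
\]
Each coefficient is at most $2$. Writing $A$ as a nonnegative combination of nested projections and using the triangle inequality gives
\begin{equation}\label{lorentz}
\norm A\le\sum_{i=1}^n\mu_i(A)\big(\varphi(i)-\varphi(i-1)\big)\le\sum_{j<J}b_j\,\mu_{2^j}(A).
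\end{equation}

Replacing the $r$ largest eigenvalues by their average and deleting the others cannot increase the norm. As $\norm{3Y}\le1$, this average for $3Y$ is at most $1/\varphi(r)$. Hence $\tr(3Y-1/\varphi_i)_+\le2^i/\varphi_i$ for $i<J$, and $\tr(3Y)\le2^J/\varphi_J$. By Lemma~\ref{pot}(a),
\begin{equation}\label{eig}
\mu_{2^j}(A/\kappa)\le3u_j+2^{-j}\tr(A/\kappa-3u_j)_+\le2^{-j}U_j(A,Y)+4\sum_{i=j}^J\frac{\gamma^{j-i}}{\varphi_i}.
\end{equation}

By the maximality of $q$, we have $\varphi_{j+q+1}\ge2\varphi_j$ whenever $j+q+1<J$. Iterating this, and using $q+1\le2q$, gives $\varphi_j\le2\gamma^{4(i-j)}\varphi_i$ for $j\le i\le J$. So $\gamma^{j-i}\le(4\varphi_i/\varphi_{j+1})^{1/4}$, and for each $i$,
\[
\sum_{j\le\min\{i,J-1\}}b_j\gamma^{j-i}\le(4\varphi_i)^{1/4}\int_0^{2\varphi_i}x^{-1/4}\,dx\le4\varphi_i .
\]
Substituting~\eqref{eig} into~\eqref{lorentz} now gives $\norm A/\kappa\le\U(A,Y)+16(J+1)=O(\log n)$.
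\end{proof}

\begin{proof}[Proof of Lemma~\ref{norms} for Orlicz norms]
Put $M_0=\max\{M,1/n\}$. We first show that
\begin{equation}\label{doubling}
M_0(2x)\le2^{q+2}M_0(x)\qquad(0\le x\le1/2).
\end{equation}
Suppose not. Then $1\ge M(2x)>2^{q+2}M_0(x)$. Let $i=\lceil1/M(2x)\rceil\le2/M(2x)$, so that $\varphi(i)\ge1/(2x)$. We have $2^{q+1}i\le n$ and $2^{q+1}iM(x)\le1$. Thus $\varphi(2^{q+1}i)\le1/x\le2\varphi(i)$, contradicting the maximality of $q$.

Let $M_1$ be the piecewise linear function that interpolates $M$ at $0,2^{-J},\dots,\frac14,\frac12,1$ and is linear on $[\frac12,\infty)$. It is convex, it dominates $M$ on $[0,1]$, and its last slope lies in $[1,2]$. So
\[
M_1(x)=\sum_\tau\beta_\tau(x-\tau)_+,\qquad\tau\in\{0,2^{-J},\dots,\tfrac14,\tfrac12\},\qquad\beta_\tau\ge0,\qquad\sum_\tau\beta_\tau\le2 .
\]
Also $M_1(x)\le M_0(2x)$ for $x\le1/2$. This follows by rounding $x$ up to an interpolation point, since $M(2^{-J})\le1/n$.

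We claim that
\begin{equation}\label{growth}
M_1(\lambda y/4)\le2\lambda^{q+2}M_0(y)\qquad(0\le y\le1,\ \lambda\ge1).
\end{equation}
Let $b=\lfloor\log\lambda\rfloor$, so that the left side is at most $M_1(2^{b-1}y)$. If $2^by\le1$, this is at most $M_0(2^by)$, and~\eqref{doubling} gives the claim. Otherwise let $b'\in\{1,\dots,b\}$ be least with $2^{b'}y>1$. By~\eqref{doubling}, $M_0(2^{b'-1}y)\ge M_0(\frac12)\ge2^{-(q+2)}$, and then $M_0(y)\ge2^{-(q+2)b'}$. Therefore
\[
M_1(2^{b-1}y)\le2^by\le2^{b-b'+1}\le2\cdot2^{(q+2)b}M_0(y),
\]
which proves~\eqref{growth}.

Since $\norm{12Y}\le1$, the eigenvalues of $12Y$ lie in $[0,1]$ and $\tr M_0(12Y)\le2$. So~\eqref{growth} gives $\tr M_1(3\lambda Y)\le4\lambda^{q+2}$ for all $\lambda\ge1$.

For $\tau>0$, use the ladder $(\tau,\tau\gamma^2,\dots,\tau\gamma^{2(J-1)},0)$. For $\tau=0$, use the ladder $(0)$. Let $\U$ be the combination of the corresponding functions with coefficients $\beta_\tau$. Put $\Gamma=3/(1-\gamma)$, so that $16\le\Gamma=O(q)$. The ladder for $\tau$ has $3u\le\Gamma\tau$. Summing the bounds of Lemma~\ref{pot}(a) gives
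\begin{align*}
\Gamma\tr M_1\Big(\frac A{\kappa\Gamma}\Big)&\le\U(A,Y)+\sum_{\ell<J}2^{-\ell}\gamma^{2\ell}\tr M_1(3\gamma^{-2\ell}Y)+2^{1-J}\tr(3Y)\\
&\le1+4\sum_{\ell\ge0}2^{-\ell/2}+\frac12\ \le\ 16,
\end{align*}
where we used $\gamma^{-2(q+1)}\le\sqrt2$. Hence $\tr M_1(A/(\kappa\Gamma))\le1$. In particular the eigenvalues of $A/(\kappa\Gamma)$ lie in $[0,1]$, where $M\le M_1$. It follows that $\norm A\le\kappa\Gamma=O(q\kappa)$.
\end{proof}

\end{document}
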